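# Constrained Dirichlet Posteriors with Many Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study credible intervals for a population mean when a Dirichlet posterior on $n$ sampled units is conditioned on the known means of $k$ auxiliary variables and $k$ grows with $n$. For independent sub-Gaussian data, and $k$ at most $n$ divided by a power of $\log n$, the constrained Polya posterior has the efficient spread but its center can be displaced by an amount of order $k/n$. Its intervals are valid when $k=o(\sqrt n)$, and their coverage can tend to zero when $k/\sqrt n\to\infty$. Multiplying the prior by a determinant makes the posterior mean exactly a regression estimator. Under the same assumptions this restores coverage for $k$ up to $n^{2/3}$ divided by a power of $\log n$. Combining the determinant with cross-fitted calibration weights gives a weighted posterior that satisfies every constraint and has valid, efficient intervals under simple random sampling without replacement, with no model for the population. This requires a Lindeberg condition, a sampling fraction bounded away from one, and $\Lambda\log n=o(n)$, where $\Lambda\ge k$ is the largest squared Mahalanobis norm of an auxiliary vector in the population. If $\Lambda\log n$ is instead a large multiple of $n$, no constrained posterior on the sample need exist.

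**Keywords:** Dirichlet distribution, Polya posterior, calibration, Bernstein–von Mises theorem, Stein's method, sample survey

## 1 Introduction

A census or register often supplies the population means of many auxiliary variables. The constrained Polya posterior of Lazar, Meeden, and Nelson (2008) uses them by restricting the Bayesian bootstrap to populations that reproduce those means. Geyer and Meeden (2013) found its limit, and proved root-$n$ consistency, after grouping the units into a fixed number of categories. Grouping also bounds the number $k$ of constraints. It therefore leaves open how many auxiliary variables can be used before credible intervals cease to be confidence intervals. We take up that question without any grouping.

For the usual posterior the threshold is $k\asymp\sqrt n$. Suppose the data are independent and sub-Gaussian and $k$ is at most $n$ over a power of $\log n$. We show that the posterior is asymptotically normal with the efficient variance, but that its center has a bias whose leading term is
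$$-\frac1n\,\mathbb E\bigl(\text{regression residual}\times\text{squared Mahalanobis norm of the auxiliary vector}\bigr).$$
This can be of order $k/n$, so true prior information can drive the coverage to zero. If the regression function is linear, coverage is correct throughout the range (Theorem 4.8 and Corollary 4.9).

The repair is to multiply the prior by the determinant of the population covariance matrix of the auxiliary variables. This cancels the leading bias and, under the same assumptions, gives correct coverage for $k$ up to $n^{2/3}$ over a power of $\log n$. It also restores a property that the Dirichlet distribution loses under conditioning: when the parameter vector satisfies the constraints, the mean is exactly the normalized parameter vector (Corollary 3.2). In that case, if the leverages are small, a normal approximation holds with explicit constants (Theorem 4.1).

Taking cross-fitted calibration weights as the parameter vector leads to our main result, Theorem 4.2. The resulting distribution is supported on the constraint set and does not depend on the variable of interest. Its intervals are valid and efficient in the design-based sense under only a Lindeberg condition, a leverage condition and a sampling fraction bounded away from one. When the leverages are comparable, this allows $k=o(n/\log n)$, essentially the largest range in which the constraint set is guaranteed to be nonempty (Remark 4.3). Because weights replace counts, this is a pseudo-posterior, like those of Rao and Wu (2010) and Strief and Meeden (2013).

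Bayesian inference under a fixed number of moment restrictions has been developed by Kitamura and Otsu (2011), who project a Dirichlet process prior by exponential tilting, and by Bornn, Shephard, and Solgi (2019). For a growing number, the closest Bernstein–von Mises theorem we know is that of Chib, Shin, and Simoni (2022). It uses the exponentially tilted empirical likelihood and allows at most $n^{1/6}$ spline moments. Gamboa and Venker (2025) prove a central limit theorem for linear functions of a uniform point of a given polytope, using the maximum entropy idea of Barvinok and Hartigan (2010). Coverage depends in addition on how the center of the polytope moves from sample to sample.

On the frequentist side, biases that grow with the number of moments are familiar from Newey and Smith (2004). Lei and Ding (2021) found the ranges $\sqrt n$ and about $n^{2/3}$ for ordinary and debiased regression adjustment, and Lu, Yang, and Wang (2025) reach $o(n)$ with another debiased estimator. The point estimator behind our weights is due to Mickey (1959). What is new here is the behavior of the constrained posterior, the determinant correction, and its exact theory.

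## 2 The Constrained Polya Posterior

Each unit carries a value $y$ and a vector $w\in\mathbb R^k$. The population mean of $w$ is known, and we subtract it so that it is zero. Given a sample $(y_i,w_i)$, $i=1,\dots,n$, the Bayesian bootstrap (Rubin 1981) represents the population by a probability vector $p$ on the sampled units. The vectors compatible with the prior information form the polytope
$$\mathcal P=\Bigl\{p\in(0,1]^n:\ \sum_i p_i=1,\ \sum_i p_iw_i=0\Bigr\}.$$
The constrained Polya posterior, in the continuous form used by Geyer and Meeden (2013), is the uniform distribution on $\mathcal P$. Inference about the population mean of $y$ is based on the induced law of $\theta=y\cdot p$.

We write $\mathbf 1$ for the vector of ones, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $d_{TV}$ for total variation distance. The symbol $E$ denotes posterior expectation, while $\mathbb E$ refers to the sampling. Whenever a posterior is used we assume that $\mathcal P$ is nonempty and that the $w_i$ span $\mathbb R^k$. In our limit theorems this holds with probability tending to one.

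## 3 The Corrected Dirichlet Distribution

For $\alpha\in(0,\infty)^n$ and $\tau\in\{0,1\}$, let $\mathrm{CD}_\tau(\alpha)$ be the distribution on $\mathcal P$ with density proportional to
$$\det\Bigl(\sum_i p_iw_iw_i^T\Bigr)^{\tau}\prod_i p_i^{\alpha_i-1}.\tag{1}$$
We use $\tau=0$ only with $\alpha=\mathbf 1$, which is the constrained Polya posterior. We call $\mathrm{CD}_1(\alpha)$ the *corrected* distribution. The determinant is the generalized variance of $w$ in the population $p$, so passing from $\mathrm{CD}_0(\mathbf 1)$ to $\mathrm{CD}_1(\mathbf 1)$ is just a change of prior. We call $\alpha$ *calibrated* if $\sum\alpha_iw_i=0$, after Deville and Särndal (1992).

An invertible linear transformation of the $w_i$ does not change (1). Let $U$ be the $n\times k$ matrix whose rows $u_i^T$ are the $w_i^T$ after any such transformation. Put $V=\ker U^T$ and $\mathcal C=V\cap(0,\infty)^n$. For $x\ge0$ and $X=\operatorname{diag}(x)$, define, whenever $S$ is invertible,
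$$S=U^TXU,\qquad \rho=\|S^{-1}\|,\qquad G=US^{-1}U^T,\qquad h_i=x_iG_{ii},\qquad A=X-XGX,$$
$$\omega=\alpha-(1-\tau)h,\qquad a=G\omega,\qquad D=\omega-Xa .$$
The matrix $X^{1/2}GX^{1/2}$ is an orthogonal projection of rank $k$. Hence $0\le h_i\le1$, $\sum h_i=k$ and $0\preceq A\preceq X$.

Let $\nu$ be the distribution on $\mathcal C$ with density proportional to $(\det S)^\tau\prod x_i^{\alpha_i-1}e^{-x_i}$. By homogeneity, $T=\sum x_i$ and $p=x/T$ are independent under $\nu$. The law of $p$ is $\mathrm{CD}_\tau(\alpha)$, and $T$ is gamma with shape
$$m=\sum_i\alpha_i-(1-\tau)k .$$

**Lemma 3.1.** *The density of $\nu$ is integrable, and $x$ has all moments. If $g$ is continuously differentiable and $(1+|x|)g$ and $A\nabla g$ are integrable, then*
$$E[(x-D)g]=E[A\nabla g].\tag{2}$$

*Proof.* Let $\varphi$ be the orthogonal projection of the vector $\log x$ on $V$. For each $\varphi\in V$, the function $\lambda\mapsto\sum\exp(\varphi_i+u_i\cdot\lambda)$ is strictly convex, and it is coercive because $\mathcal C$ is nonempty. Its minimizer gives the unique $x\in\mathcal C$ that projects to $\varphi$. So $x\mapsto\varphi$ is a diffeomorphism of $\mathcal C$ onto $V$.

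The Jacobian is the determinant of the compression of $X^{-1}$ to $V$. By the identity for complementary minors, this is a constant times $\det S/\prod x_i$. The density of $\varphi$ is therefore proportional to
$$(\det S)^{\tau-1}\prod_i x_i^{\alpha_i}e^{-x_i}.\tag{3}$$
For $\tau=1$ this is at most $Ce^{-c|\varphi|-T/2}$, which gives the first assertion. For $\tau=0$ and $\alpha=\mathbf 1$ that assertion is obvious.

Move $\varphi$ along the projection of a fixed $v\in\mathbb R^n$. The derivative $\tilde v$ of $\log x$ differs from $v$ by an element of the column space of $U$, and it satisfies $U^TX\tilde v=0$. Thus $\tilde v=v-GXv$, and the derivative of $x$ is $Av$. The derivative of the logarithm of (3) is $(\omega-x)\cdot\tilde v$, which equals $v\cdot(D-x)$ because $U^Tx=0$.

By Cramer's rule and the Cauchy–Binet formula, a weighted least squares coefficient is a convex combination of the finitely many coefficients that fit $k$ linearly independent rows exactly. So $GX$ and $D$ are bounded in $x$, and integration by parts on $V$ gives (2). ∎

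**Corollary 3.2.** *Under $\mathrm{CD}_1(\mathbf 1)$,*
$$E\theta=\bar y-E[\beta(p)]\cdot\bar w,$$
*where $\bar y,\bar w$ are sample means and $\beta(p)$ is the least squares slope of $y$ on $w$ in the population $p$. If $\tau=1$ and $\alpha$ is calibrated, then $D\equiv\alpha$, and*
$$Ep=\alpha/m,\qquad \operatorname{Cov}(x)=EA\preceq\operatorname{diag}(\alpha).$$

*Proof.* Taking $g=1$ in (2) gives $m\,Ep=ED$. For $\tau=1$ we have $y\cdot D=\alpha\cdot y-\beta(p)\cdot\sum\alpha_iw_i$. In the calibrated case, taking $g$ linear gives the covariance. ∎

The calibrated case is an analogue, for a linearly constrained model, of the theorem of Diaconis and Ylvisaker (1979) on conjugate priors. There $A$ is a Stein kernel of the type that Fathi (2019) obtains from moment maps.

**Lemma 3.3.** *For every $y\in\mathbb R^n$ and $\sigma>0$,*
$$d_{TV}\Bigl(\theta,\ \mathrm{Normal}\bigl(E\theta,\tfrac{\sigma^2}{m}\bigr)\Bigr)\le\frac{2\operatorname{sd}(y\cdot D)}{\sigma\sqrt m}+\frac{2}{m\sigma^2}\Bigl\{E\Bigl|\sum_i x_iy_i^2-m\sigma^2\Bigr|+E\bigl[\rho\,|U^TXy|^2\bigr]+\frac{E(y\cdot x)^2}{m}\Bigr\}.$$

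*Proof.* Put $s^2=y^TAy/T-\theta^2$. Both $s^2$ and $D$ depend on $x$ only through $p$, and $A\mathbf 1=x$ on $\mathcal C$. Applying (2) to a function of $\theta$, and using the independence of $T$ and $p$, gives
$$E[(m\theta-y\cdot D)g(\theta)]=E[s^2g'(\theta)].$$

For a continuous test function with values in $[0,1]$, the solution of Stein's equation satisfies $|g|\le2$ and $|g'|\le2$ (Nourdin and Peccati 2012, Theorem 3.3.1). Evaluating it at $\sqrt m(\theta-E\theta)/\sigma$ bounds the distance by
$$\frac{2\operatorname{sd}(y\cdot D)}{\sigma\sqrt m}+2E\Bigl|\frac{s^2}{\sigma^2}-1\Bigr|.$$
By Jensen's inequality given $p$, we have $E|ms^2-m\sigma^2|\le E|Ts^2-m\sigma^2|$. Finally,
$$Ts^2=\sum_i x_iy_i^2-y^TXGXy-T\theta^2,$$
where $0\le y^TXGXy\le\rho|U^TXy|^2$ and $E[T\theta^2]=E(y\cdot x)^2/(m+1)$. ∎

## 4 Asymptotics for Many Constraints

### 4.1 Calibrated Parameters

We begin with a bound for a single data set. Let $\alpha$ be calibrated, and let $v$ be the residual vector from the $\alpha$-weighted least squares regression of $y$ on $w$ and an intercept. Assume $v\ne0$ and put
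$$\hat\sigma^2=\frac1m\sum_i\alpha_iv_i^2,\qquad r=\frac{\max_i|v_i|}{\hat\sigma\sqrt m},\qquad \ell=\max_i\,w_i^T\Bigl(\sum_j\alpha_jw_jw_j^T\Bigr)^{-1}w_i .$$

**Theorem 4.1.** *If $\alpha$ is calibrated and $\ell\,(3+\log k)\le1/2$, then under $\mathrm{CD}_1(\alpha)$*
$$d_{TV}\Bigl(\theta,\ \mathrm{Normal}\bigl(\alpha\cdot y/m,\ \hat\sigma^2/m\bigr)\Bigr)\le4r+47\ell .$$

*Proof.* We may assume $r\le1$. On $\mathcal P$ we have $\theta=\alpha\cdot y/m+v\cdot p$, so we may also take $y=v$. Choose $U$ so that $U^T\operatorname{diag}(\alpha)U=I$. Then $|u_i|^2\le\ell$.

We first bound $\rho$ by a recursion for trace moments, in the manner of Mackey et al. (2014). Let $R=(S+\epsilon I)^{-1}$ with $\epsilon>0$, and let $t_J=E\operatorname{tr}R^J$. Apply the $i$th component of (2) to $g=u_i^TR^Ju_i$ and sum over $i$. This gives
$$E\operatorname{tr}[(I-S)R^J]=E\operatorname{tr}(AQ),\qquad Q_{il}=\sum_{j=1}^J(u_i^TR^ju_l)(u_i^TR^{J+1-j}u_l).$$
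The matrix $Q$ is positive semidefinite by the Schur product theorem. Hölder's inequality gives $Q_{ii}\le J|u_i|^2\,u_i^TR^{J+1}u_i$. Since $A\preceq X$,
$$\operatorname{tr}(AQ)\le\sum_i x_iQ_{ii}\le J\ell\operatorname{tr}(SR^{J+1})\le J\ell\operatorname{tr}R^J .$$
As $\operatorname{tr}(SR^J)\le\operatorname{tr}R^{J-1}$, we obtain $t_J-t_{J-1}\le J\ell\,t_J$. Hence $t_J\le2^Jk$ whenever $J\ell\le1/2$. Taking $J=\lceil2+\log k\rceil$ and letting $\epsilon\to0$ gives
$$(E\rho^2)^{1/2}\le2k^{1/J}<5.5 .$$

Next let $Y=U^TXv=\sum(x_i-\alpha_i)v_iu_i$ and $B=U^T\operatorname{diag}(v)A\operatorname{diag}(v)U$. Applying (2) to the components of $|Y|^2Y$ gives
$$E|Y|^4=E\bigl[|Y|^2\operatorname{tr}B+2Y^TBY\bigr]\le3E\bigl[|Y|^2\operatorname{tr}B\bigr].$$
Here $\operatorname{tr}B\le\ell\sum x_iv_i^2$. By Corollary 3.2, $\sum x_iv_i^2$ has mean $m\hat\sigma^2$ and standard deviation at most $(\sum\alpha_iv_i^4)^{1/2}\le rm\hat\sigma^2$. The Cauchy–Schwarz inequality now yields
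$$(E|Y|^4)^{1/2}\le3\sqrt2\,\ell m\hat\sigma^2 .$$

Lastly, $E(v\cdot x)^2\le m\hat\sigma^2$ and $1/m\le r^2\le r$. Since $D$ is constant, Lemma 3.3 gives the bound $2\{r+5.5\cdot3\sqrt2\,\ell+r\}$. ∎

### 4.2 Random Sampling

Consider a sequence of finite populations of size $N$. We suppress the index, on which $N$, $k$ and all population quantities may depend. Standardize $w$ to have population mean zero and covariance matrix $I$, using the divisor $N$. Write the population least squares fit as
$$y=\theta_0+\beta\cdot w+\sigma\varepsilon,\qquad\sigma>0,\tag{4}$$
where $\varepsilon$ has mean zero and variance one and is uncorrelated with $w$. This is a definition, not a model. Let $\Lambda=\max_j|w_j|^2$, the maximum being over the population, so that $\Lambda\ge k$. With $f=n/N$ we assume
$$\limsup f<1,\qquad\frac{\Lambda\log n}{n}\to0,\qquad\frac1N\sum_{j=1}^N\varepsilon_j^2\,1\{|\varepsilon_j|>t\sqrt n\}\to0\quad\text{for all }t>0.\tag{5}$$

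Draw a simple random sample without replacement, with $n$ even for convenience, and split it at random into halves $s_1$ and $s_2$. Let $\bar w_1$ and $\hat\Sigma_1$ be the mean and covariance matrix of $w$ in $s_1$, with divisor $n/2$. Let $\mu_1$ be the known mean of $w$ over the population units outside $s_1$. For $i\in s_1$ put
$$d_i=1-(1-f/2)(w_i-\bar w_1)^T\hat\Sigma_1^{-1}(\bar w_2-\mu_1),$$
and define $d_i$ on $s_2$ symmetrically. If $\hat\beta_1,\hat\beta_2$ are the least squares slopes of $y$ on $w$ in the two halves, then
$$\frac1n\sum_i d_iy_i=\bar y-\frac{1-f/2}{2}\bigl\{\hat\beta_1\cdot(\bar w_2-\mu_1)+\hat\beta_2\cdot(\bar w_1-\mu_2)\bigr\}.\tag{6}$$
This is an average of two of Mickey's (1959) regression estimators. Since $(1-f/2)\mu_1=-(f/2)\bar w_1$, and likewise for $\mu_2$, substituting a constant or a component of $w$ for $y$ shows that $\sum d_i=n$ and $\sum d_iw_i=0$.

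The *weighted posterior* is $\mathrm{CD}_1\bigl(d/(1-f)\bigr)$. It is defined when both covariance matrices are invertible and all $d_i$ are positive.

**Theorem 4.2.** *Under (5), the weighted posterior is defined with probability tending to one. Its mean for $\theta$ is (6), and*
$$d_{TV}\Bigl(\theta,\ \mathrm{Normal}\bigl(\theta_0+\sigma\bar\varepsilon,\ (1-f)\sigma^2/n\bigr)\Bigr)\to0$$
*in design probability, where $\bar\varepsilon$ is the sample mean of $\varepsilon$. Its equal-tailed credible intervals have coverage tending to their nominal level.*

The variance here is that of the difference estimator that uses the unknown population slope $\beta$. This is what we mean by efficient.

*Proof.* The statement about the mean is Corollary 3.2. For the rest, the constraints allow us to take $y=\varepsilon$.

The matrix Chernoff inequality holds without replacement (Tropp 2011, Theorem 2.2). For $0<t<1$, it shows that the average of $w_iw_i^T$ over either half differs from $I$ by more than $t$ in norm with probability at most $2k\exp(-t^2n/(6\Lambda))$. Also $\mathbb E|\bar w_1|^2\le2k/n$. Thus $\|\hat\Sigma_1-I\|\to0$ in probability, and similarly for $s_2$.

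Condition on a half $s_1$ with $\|\hat\Sigma_1^{-1}\|\le2$. Then $s_2$ is a simple random sample from the remaining units. For $i\in s_1$ put $c_i=\hat\Sigma_1^{-1}(w_i-\bar w_1)$, so that $|c_i|\le4\sqrt\Lambda$. Over the remaining units, $c_i\cdot w$ is bounded by $4\Lambda$ and has mean square at most $32\Lambda$. Bernstein's inequality holds without replacement (Hoeffding 1963, Theorem 4). It bounds the conditional probability that $|d_i-1|>t$ by $2\exp(-ct^2n/\Lambda)$ for $0<t<1$. A union bound gives
$$\max_i|d_i-1|=o_P(1).\tag{7}$$
So the posterior exists with probability tending to one, and $\ell=O_P(\Lambda/n)$.

The population mean of $\varepsilon w$ is zero and that of $|\varepsilon w|^2$ is at most $\Lambda$. It follows that $|\hat\beta_1|^2=O_P(\Lambda/n)$. Given $s_1$, the variable $\hat\beta_1\cdot(\bar w_2-\mu_1)$ has mean zero and variance at most $4|\hat\beta_1|^2/n$. Hence (6) equals $\bar\varepsilon+o_P(n^{-1/2})$.

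Truncation at $t\sqrt n$, the last condition in (5) and Chebyshev's inequality give
$$n^{-1}\sum_i\varepsilon_i^2\to1,\qquad\max_i|\varepsilon_i|=o_P(\sqrt n).$$
The weighted residuals are $v_i=\varepsilon_i-b_0-b\cdot w_i$, where $b_0$ is (6) and $b=(\sum d_iw_iw_i^T)^{-1}\sum d_iw_i\varepsilon_i$. By (7),
$$\Bigl|\sum_i d_iw_i\varepsilon_i\Bigr|\le\Bigl|\sum_i w_i\varepsilon_i\Bigr|+\max_i|d_i-1|\,\Bigl\|\sum_i w_iw_i^T\Bigr\|^{1/2}|\varepsilon|=o_P(n).$$
Thus $|b|=o_P(1)$, which gives $\hat\sigma^2\to1$ and $\max|v_i|=o_P(\sqrt n)$. Theorem 4.1 applies with $m=n/(1-f)$, and its bound tends to zero.

Under (5), $\sqrt{n/(1-f)}\,\bar\varepsilon$ is asymptotically standard normal (Hájek 1960). This gives the coverage. ∎

**Remark 4.3.** Let $w$ consist of the standardized indicators of $k+1$ equal post-strata, so that $\Lambda=k$, and let $N/n^2\to\infty$. If $k\to\infty$ and $n\le\frac12k\log k$, the coupon collector bound shows that some stratum is unsampled with probability tending to one. No distribution on the sampled units then satisfies the constraints. So the condition $\Lambda\log n=o(n)$ cannot be replaced by $\Lambda\log n=O(n)$, for this or any other such posterior.

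### 4.3 Unit Parameters

We return to $\alpha=\mathbf 1$ and treat $\tau=0$ and $\tau=1$ together. In both cases $\nu$ is log-concave. The drift $D$ is no longer constant, and we need stronger assumptions.

Let the $(y_i,w_i)$ be independent and identically distributed, with law depending on $n$. Standardize as in (4), with expectations in place of population averages. Assume that, for a fixed $K$ and all unit vectors $z$,
$$\mathbb E\,e^{(z\cdot w)^2/K^2}\le2,\qquad\mathbb E\,e^{\varepsilon^2/K^2}\le2,\qquad1\le k\le n/(\log n)^{c_0},\tag{8}$$
where $c_0$ is a sufficiently large absolute constant. No independence between $\varepsilon$ and $w$, or among the components of $w$, is assumed. Put
$$u_i=w_i/\sqrt n,\qquad L=\lceil\log n\rceil^2,\qquad\eta=L\sqrt{k/n},\qquad\kappa=\mathbb E\bigl(\varepsilon|w|^2\bigr)=O(k).$$

Constants $C,c,c_1,\delta$ may depend on $K$. We write $\xi\lesssim\xi'$ if $\xi=O_P(L^{j}\xi')$ for an absolute constant $j$. Only finitely many such exponents occur, and $c_0$ is chosen so that $L^j\eta\to0$ for each of them. An event has *overwhelming probability* if its complement has probability $O(n^{-J})$ for every $J$. Let $\Pi$ be the orthogonal projection on the column space of $U$.

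#### Preliminary Estimates

**Lemma 4.4.** *There is $c_1>0$ such that the following hold with overwhelming probability, both for the sample and for each subsample of size $n-1$:*

*(a) $\max_i|u_i|\le\eta$, $\ |U^T\mathbf 1|\le\sqrt n\,\eta$ and $\|U^TU-I\|\le\eta$;*

*(b) $\|\Pi\mathbf 1\|_\infty\le1/2$;*

*(c) after any $c_1n$ or fewer units are deleted, the remaining sum of $u_iu_i^T$ is at least $I/2$.*

The routine proof is in the Appendix. We call a sample or subsample satisfying (a)–(c) *regular*. By (b), $x^*=\mathbf 1-\Pi\mathbf 1$ lies in $\mathcal C$ and has coordinates in $[1/2,3/2]$.

**Lemma 4.5.** *For a regular sample or subsample, $\nu(\lambda_{\min}(S)<t)\le(Ct)^{cn}$ for all $t>0$.*

*Proof.* First let $\tau=0$, and let $\mathcal I(B)$ be the integral of $e^{-T}$ over $B\subset\mathcal C$. Every central section of a unit cube has volume at least one (Vaaler 1979). Since $\mathcal C$ contains $x^*+(V\cap(-\frac12,\frac12)^n)$, we have $\mathcal I(\mathcal C)\ge e^{-2n}$.

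For $t\le1/3$, let $B_t$ be the set on which more than $c_1n$ coordinates are at most $t$. Take $x\in B_t$ and $z\in V^\perp$ with $|z|\le t/2$. The vector $x+tx^*+z$ is positive, has more than $c_1n$ coordinates at most $3t$, and has sum at most $T+n$. The ball of such $z$ has volume at least $(t/\sqrt k)^k$. Comparing with independent standard exponential variables gives
$$\mathcal I(B_t)\,(t/\sqrt k)^k\,e^{-n}\le2^n(3t)^{c_1n}.$$
As $k\log k=o(n)$, we get $\nu(B_t)\le C^nt^{c_1n/2}$. Off $B_t$, part (c) of Lemma 4.4 gives $S\succeq(t/2)I$. This proves the case $\tau=0$.

For $\tau=1$, the density with respect to the case $\tau=0$ is $\det S/E\det S$. What we have proved gives $E\det S\ge c^k$. Also $E(\det S)^2\le ET^{2k}\le(2n)^{2k}$. The Cauchy–Schwarz inequality completes the proof. ∎

Thus every fixed moment of $\rho$ is bounded. Fix $\delta>0$ such that $\nu(\lambda_{\min}(S)<2\delta)\le e^{-cn}$. We will use the derivatives
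$$\partial h=\operatorname{diag}(G_{ii})-X(G\circ G),\qquad\partial a=G(\partial\omega-\operatorname{diag}a),\qquad\partial D=(I-XG)(\partial\omega-\operatorname{diag}a),\tag{9}$$
where $\circ$ is the entrywise product. They follow from $\partial G/\partial x_l=-Ge_le_l^TG$, with $e_l$ the $l$th coordinate vector. Schur's inequality gives $\|G\circ G\|\le\|G\|\max_iG_{ii}$. So $\|\partial\omega\|\le CL\eta^2$ wherever $\rho\le2/\delta$ and $\|x\|_\infty\le2L$.

The next proof compares posteriors with and without one unit, as El Karoui et al. (2013) do for regression estimators.

**Lemma 4.6.** *For each fixed $J$, with overwhelming probability,*
$$\nu\bigl(\rho\le1/\delta,\ \|x\|_\infty\le L,\ \|a\|_\infty\le3L\eta\bigr)\ge1-n^{-J}.$$

*Proof.* Fix $i$. Let $\nu'$ be the posterior without unit $i$, regarded as the law of a vector $x'$ with $x_i'=0$. Primes denote evaluation at $x'$. Put $c=G'e_i$, and for $s>0$ define
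$$x_i=s,\qquad x_j=x_j'(1-sc_j),\quad j\ne i.\tag{10}$$

This is a bijection from the pairs $(x',s)$ with $sc_j<1$ for all $j\ne i$ onto $\mathcal C$. Indeed, given $x$, let $\lambda$ be the unique maximizer of $\sum_{j\ne i}x_j\log(1+u_j\cdot\lambda)$. It exists because the domain is bounded for a regular subsample. The stationarity condition says that $x_j'=x_j/(1+u_j\cdot\lambda)$ satisfies the constraints. Then $U^Tx=0$ gives $\lambda=-sS'^{-1}u_i$, which is (10).

On the coordinates $j\ne i$, let $\Delta=\operatorname{diag}(c)$ and $P=I-X'^{1/2}G'X'^{1/2}$. At fixed $s$, the derivative of (10) is $I-s(I-X'G')\Delta$. Because $I-X'G'$ maps into the constraint subspace, the determinant on that subspace equals the full determinant, which is $\det(I-sP\Delta P)$. Moreover $T=T'+s$, and $\det S=\det S'\det(I+sB)$ with
$$B=S'^{-1/2}\Bigl(u_iu_i^T-\sum_{j\ne i}x_j'c_ju_ju_j^T\Bigr)S'^{-1/2}.$$
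Let $M$ be the block diagonal matrix with blocks $-P\Delta P$ and $\tau B$. For a normalizing constant $Z$,
$$\nu(dx)=Z^{-1}e^{-s}\det(I+sM)\,\nu'(dx')\,ds.\tag{11}$$
The matrix $I+sM$ is positive definite, the Hilbert–Schmidt norm of $M$ is at most $3|c|$, and
$$\operatorname{tr}M=\tau c_i-b,\qquad b=u_i^TS'^{-1}\sum_{j\ne i}\omega_j'u_j .$$

Let $F'$ be the event that the subsample is regular and $\lambda_{\min}(S')\ge\delta/2$. On $F'$, the vector multiplying $u_i^T$ in $b$ has norm at most $C\sqrt n\,\eta$ and does not depend on $w_i$. So, given the subsample and $x'$, the variable $b$ is sub-Gaussian with constant $C\eta$. If the full sample is also regular, then $|c|\le C\eta$ and $c_i\le C\eta^2$. The inequalities $t-t^2\le\log(1+t)$ for $|t|\le1/2$ and $\log(1+t)\le t$ then give
$$\det(I+sM)\le Ce^{s|b|}\quad(s\le L+1),\qquad\det(I+sM)\ge e^{-2}\quad(s\le1,\ |b|\le1).\tag{12}$$

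Let $F$ be the convex set $\{\lambda_{\min}(S)\ge\delta\}$. If $x\in F$ and $s\le L+1$, stationarity gives
$$s\eta|\lambda|\ge\sum_{j\ne i}x_ju_j\cdot\lambda=\sum_{j\ne i}\frac{x_j(u_j\cdot\lambda)^2}{1+u_j\cdot\lambda}\ge\frac{(\delta-s\eta^2)|\lambda|^2}{1+\eta|\lambda|}.$$
Hence $\eta|\lambda|=o(1)$. So $x_j'=(1+o(1))x_j$ uniformly in $j\ne i$, and $F'$ holds. In the other direction, if $\lambda_{\min}(S')\ge2\delta$ and $s\le1$, then $x\in F$.

Put $\pi_j=Z\,\nu(F,\ j<x_i\le j+1)$. By (11), (12), Lemma 4.5 and Markov's inequality, $Z\ge\pi_0\ge1/C$ with overwhelming probability. Also
$$\pi_L\le Ce^{-L}\int_{F'}e^{(L+1)|b|}\,d\nu',$$
and the integral has bounded sampling expectation. Thus $\pi_L\le e^{-L/2}\pi_0$ with overwhelming probability. The restriction of $\nu$ to $F$ is log-concave, so the sequence $\pi_j$ is log-concave. It follows that $\pi_j\le e^{-j/2}\pi_0$ for $j\ge L$, and therefore
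$$\nu(F,\ x_i>L)\le Ce^{-L/2}.$$
Similarly,
$$\nu(F,\ x_i\le L,\ |b|>L\eta)\le C\int_{F'}e^{L|b|}\,1\{|b|>L\eta\}\,d\nu',$$
and this integral has sampling expectation at most $Ce^{-L^2/C}$.

After a union bound over $i$, it remains to consider $x\in F$ with $\|x\|_\infty\le L$ and with $|b|\le L\eta$ for every $i$. For each $i$ we have $|a_i(x')|=|b+c_i|\le2L\eta$. The segment from $x$ to $x'$ has length at most $2L$. On it $\rho\le2/\delta$ and all coordinates are at most $2L$, so (9) gives
$$|\nabla a_l|\le C\eta(\eta+\|a\|_\infty)\quad\text{for every }l.$$
Gronwall's inequality yields $|a_i(x)-a_i(x')|\le CL\eta(\eta+\|a(x)\|_\infty)$. Taking the maximum over $i$ and using $L\eta\to0$ gives $\|a(x)\|_\infty\le3L\eta$. ∎

Every integrand below is bounded by a fixed power of $n(1+\rho+T)$. By the Cauchy–Schwarz inequality with $J$ large, the exceptional set of Lemma 4.6 contributes at most $n^{-10}$ to each posterior expectation. We omit these contributions.

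#### Spread and Center

We use the following theorem of Klartag (2023). For a log-concave distribution in dimension at most $n$ and a locally Lipschitz function $g$,
$$\operatorname{var}g\le C\log n\,\|\operatorname{Cov}\|\,E|\nabla g|^2.\tag{13}$$
Write $\bar x=Ex$, and $\|\xi\|_*=(E|\xi|^2)^{1/2}$.

**Lemma 4.7.** *We have $\|\operatorname{Cov}(x)\|\lesssim1$ and $\|\bar x-\mathbf 1\|_\infty\lesssim\eta$. Uniformly in $v\in\mathbb R^n$ and $z\in\mathbb R^k$,*
$$\operatorname{sd}(v\cdot D)\lesssim\eta|v|,\qquad\|U^T(X-I)v\|_*\lesssim\eta|v|,\qquad\|(S^{-1}-I)z\|_*\lesssim\eta|z|.$$

*Proof.* By (9) and Lemma 4.6, $E\|\partial D\|^2\lesssim\eta^2$. Let $\gamma=\|\operatorname{Cov}(x)\|$, with unit eigenvector $v$. Apply (2) to $g=v\cdot(x-\bar x)$ and (13) to $v\cdot D$. This gives
$$\gamma=\operatorname{cov}(v\cdot D,\,v\cdot x)+E[v^TAv]\le\gamma\,\bigl(C\log n\;E\|\partial D\|^2\bigr)^{1/2}+E\|x\|_\infty .$$
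The coefficient of $\gamma$ on the right tends to zero, so $\gamma\lesssim1$. Now (13) gives the bound on $\operatorname{sd}(v\cdot D)$.

Taking $g=1$ in (2) gives
$$\bar x=\mathbf 1-(1-\tau)Eh-E[Xa],\tag{14}$$
and Lemma 4.6 bounds $\|\bar x-\mathbf 1\|_\infty$. Splitting into mean and variance,
$$\|U^T(X-I)v\|_*^2\le\|U\|^2\|\bar x-\mathbf 1\|_\infty^2|v|^2+\gamma\sum_i v_i^2|u_i|^2\lesssim\eta^2|v|^2 .$$
For the last assertion, take $v=Uz$ and use $\|U^TU-I\|\le\eta$ and $\rho\le1/\delta$. ∎

**Theorem 4.8.** *Assume independent sampling and (8). Under $\mathrm{CD}_\tau(\mathbf 1)$, with $\hat\theta=E\theta$,*
$$d_{TV}\bigl(\theta,\ \mathrm{Normal}(\hat\theta,\sigma^2/n)\bigr)\lesssim\eta,\tag{15}$$
$$\Bigl|\frac{\hat\theta-\theta_0}{\sigma}-\bar\varepsilon+(1-\tau)\frac\kappa n\Bigr|\lesssim\frac{\eta}{\sqrt n}+\eta^3.\tag{16}$$
*If $\mathbb E(\varepsilon\mid w)=0$, then $\kappa=0$ and the term $\eta^3$ may be omitted.*

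*Proof.* Take $y=\varepsilon$. By (8), $\|\varepsilon\|_\infty\lesssim1$ and $\bigl||\varepsilon|^2-n\bigr|\lesssim\sqrt n$. Also $|U^T\varepsilon|\lesssim\sqrt n\,\eta$, because $\mathbb E|U^T\varepsilon|^2=\mathbb E(\varepsilon^2|w|^2)\le Ck$. Lemma 4.7 then gives
$$\operatorname{sd}(\varepsilon\cdot D)\lesssim\sqrt n\,\eta,\qquad E\Bigl|\sum_i x_i\varepsilon_i^2-m\Bigr|\lesssim n\eta,\qquad\|U^TX\varepsilon\|_*\lesssim\sqrt n\,\eta,\qquad\|\varepsilon\cdot x\|_*\lesssim n\eta .$$
Since $m=n(1+O(\eta^2))$, Lemma 3.3 proves (15).

For the center we expand $m\hat\theta=\varepsilon\cdot\bar x$ using (14). Put $\zeta=U^T\mathbf 1$ and $a^\circ=U\zeta$. Write $a=Uq$, where $q=S^{-1}(\zeta-(1-\tau)U^Th)$. We have $|\zeta|\le\sqrt n\,\eta$ and $\|h\|_*\lesssim\sqrt n\,\eta^2$. Lemma 4.7 and (14) therefore give
$$\|q-\zeta\|_*\lesssim\sqrt n\,\eta^2,\qquad|\bar x-\mathbf 1+a^\circ|\lesssim\sqrt n\,\eta^2 .$$
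Consequently, with errors $\lesssim n\eta^3$ at each step,
$$E[\varepsilon^TXa]=E[(U^TX\varepsilon)\cdot q]\approx\sum_i\varepsilon_ia_i^\circ\bar x_i\approx\sum_i\varepsilon_ia_i^\circ-\sum_i\varepsilon_i(a_i^\circ)^2 .$$
Lemma 4.7 also shows that $Eh_i=E[x_iu_i^TS^{-1}u_i]$ differs from $|u_i|^2$ by $\lesssim\eta^3$, uniformly in $i$. So, with error $\lesssim n\eta^3$,
$$\varepsilon\cdot\bar x\approx\sum_i\varepsilon_i-(1-\tau)\sum_i\varepsilon_i|u_i|^2-\zeta\cdot U^T\varepsilon+\zeta^T\Bigl(\sum_i\varepsilon_iu_iu_i^T\Bigr)\zeta.\tag{17}$$
The Appendix shows that each of the three statistics following $\sum\varepsilon_i$ differs from $\kappa$ by $\lesssim\sqrt k+n\eta^3$. The last two therefore cancel to this order. Division by $m$ gives (16).

Finally, $\bar x$ is a function of the $w_i$ alone. If $\mathbb E(\varepsilon\mid w)=0$, then given the $w_i$ the variable $\varepsilon\cdot(\bar x-\mathbf 1)$ has mean zero. Its conditional variance is at most $\|\bar x-\mathbf 1\|_\infty^2\sum\mathbb E(\varepsilon_i^2\mid w_i)\lesssim n\eta^2$. This proves the last assertion. ∎

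**Corollary 4.9.** *Assume independent sampling and (8). Fix $z>0$, and consider the interval between the $\Phi(-z)$ and $\Phi(z)$ posterior quantiles of $\theta$, where $\Phi$ is the standard normal distribution function. Its length is $2z\sigma n^{-1/2}(1+o_P(1))$, and the following hold.*

*(a) If $k\le n^{2/3}/(\log n)^{c_0}$, its coverage is*
$$\Phi\bigl(z+(1-\tau)\kappa/\sqrt n\bigr)-\Phi\bigl(-z+(1-\tau)\kappa/\sqrt n\bigr)+o(1).$$
*In this range the corrected posterior has asymptotically nominal coverage. The constrained Polya posterior has it if and only if $\kappa=o(\sqrt n)$, and in particular whenever $k=o(\sqrt n)$.*

*(b) If $\mathbb E(\varepsilon\mid w)=0$, both posteriors have asymptotically nominal coverage throughout the range (8).*

*(c) If $k/\sqrt n\to\infty$ and $|\kappa|/k$ is bounded away from zero, the coverage of the constrained Polya posterior tends to zero, and $\sqrt n\,|\hat\theta-\theta_0|/\sigma\to\infty$ in probability.*

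*Proof.* By (15), the endpoints are $\hat\theta\pm z\sigma/\sqrt n+o_P(\sigma/\sqrt n)$. Combine this with (16) and the central limit theorem for $\bar\varepsilon$. The remainder in (16) is $o_P(n^{-1/2})$ in (a) and (b), and it is $o_P(k/n)$ in (c). ∎

**Remark 4.10.** We do not claim that the exponent $2/3$ is the best possible for the corrected posterior. The assumptions of this subsection describe a superpopulation and are stronger than (5). Inequality constraints are not treated in this paper.

## 5 Example

Let $y$ be $0$ or $1$ with equal probability. If $y=1$ put $w=0$. If $y=0$ let $w$ be $\sqrt2$ times a vector of $k$ independent random signs. Then $w$ has mean zero and identity covariance, and it is uncorrelated with $y$. We have $\varepsilon=\pm1$ and $\kappa=-k$, and the sub-Gaussian conditions in (8) hold.

Suppose the sample contains $n_1\ge1$ ones and $n_0$ zeros, and that the posteriors are defined. The constraints and the determinant involve only the zeros. Under $\nu$, the totals of $x$ over the two groups are therefore independent gamma variables with shapes $n_1$ and $n_0-(1-\tau)k$. Hence, exactly,
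$$\theta\sim\mathrm{Beta}(n_1,\,n_0-k)\ \text{ under }\mathrm{CD}_0(\mathbf 1),\qquad\theta\sim\mathrm{Beta}(n_1,\,n_0)\ \text{ under }\mathrm{CD}_1(\mathbf 1).$$

Each true constraint makes the constrained Polya posterior discard one observed zero, and the determinant puts it back. For $n=10{,}000$, the normal approximation to these beta laws shows that the nominal 95% constrained Polya interval has coverage about 83% at $k=100$, 48% at $k=200$ and 2% at $k=400$. The corrected interval does not depend on $k$.

A finite population with this composition has $\Lambda=2k$. Theorem 4.2 then applies to it whenever $k\log n=o(n)$ and the sampling fraction stays away from one.

## Appendix: Estimates for the Sample

**Proof of Lemma 4.4.** We use two standard sub-Gaussian bounds, each holding with probability at least $1-2e^{-t^2}$.

- A centered sub-Gaussian vector in $\mathbb R^k$ has norm at most $C(\sqrt k+t)$, by a covering argument.
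- A matrix with $j\ge k$ independent rows distributed as $w$ has all singular values within $C(\sqrt k+t)$ of $\sqrt j$ (Vershynin 2018, Theorem 4.6.1).

Taking $t=\log n$ gives (a). For (c), take $j=\lfloor c_1n\rfloor$ and $t^2=2j\log(en/j)$, and use a union bound over all sets of $j$ units. If $c_1$ is small, every such set has $\|\sum u_iu_i^T\|\le1/4$ with overwhelming probability.

For (b), put $R=\sum_{j\ne i}u_ju_j^T$ and $z=R^{-1}\sum_{j\ne i}u_j$. The Sherman–Morrison formula gives
$$(\Pi\mathbf 1)_i=\frac{u_i\cdot z+u_i^TR^{-1}u_i}{1+u_i^TR^{-1}u_i}.$$
The vector $z$ is independent of $w_i$, and $|z|\le2\sqrt n\,\eta$ with overwhelming probability. So $|(\Pi\mathbf 1)_i|\le CL\eta$ with overwhelming probability. The same arguments apply to each subsample. ∎

**The statistics in (17).** The first is $n^{-1}\sum\varepsilon_i|w_i|^2$. It has mean $\kappa$ and variance $O(k^2/n)=O(k)$.

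The second, $\zeta\cdot U^T\varepsilon$, is the first plus $n^{-1}\sum_{i\ne j}\varepsilon_j\,w_i\cdot w_j$. Since $\mathbb Ew=\mathbb E(\varepsilon w)=0$, terms belonging to different unordered pairs are uncorrelated. This added sum therefore has second moment at most $2\,\mathbb E(\varepsilon^2|w|^2)=O(k)$.

For the third, let $\Gamma=\mathbb E(\varepsilon ww^T)$, so that $\|\Gamma\|\le C$ and $\operatorname{tr}\Gamma=\kappa$. Symmetrization and the noncommutative Khintchine inequality (Rudelson 1999) give
$$\mathbb E\Bigl\|\sum_i\varepsilon_iu_iu_i^T-\Gamma\Bigr\|\le C\sqrt{\log2k}\;\,\mathbb E\Bigl[\|\varepsilon\|_\infty\max_i|u_i|\,\|U\|\Bigr]\lesssim\eta .$$
Replacing the random matrix by $\Gamma$ thus changes the statistic by $\lesssim n\eta^3$. In $\zeta^T\Gamma\zeta=n^{-1}\sum_{i,j}w_i^T\Gamma w_j$, the diagonal terms have total mean $\kappa$ and variance $O(k^2/n)$. The off-diagonal terms have mean zero and total variance at most $2\operatorname{tr}\Gamma^2=O(k)$. Chebyshev's inequality finishes all three estimates. ∎
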